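# Physics-informed deep learning and compressive collocation for high-dimensional Dirichlet problems: practical existence theory with uniform convergence of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For periodic diffusion-reaction equations in high dimension, Physics-Informed Neural Networks (PINNs) can be trained from few random collocation points to the accuracy of a sparse Fourier approximation. Whether a comparable theory exists for Dirichlet conditions has been an open question. We answer it for advection-diffusion-reaction equations on $(0,1)^d$ whose data are sums of analytic few-variable interactions of arbitrary strength. We construct a class of networks in which every minimizer of a space-time residual loss has *uniform* error at most $\epsilon$. For any $\eta>0$, if the interactions are sufficiently summable, then $O(\epsilon^{-\eta}\log 2d)$ random collocation points suffice. If all variables are equally important, as in a lattice of interacting particles, then $O(d\,(d/\epsilon)^{\eta})$ points suffice down to errors exponentially small in $d$, and polynomially many suffice at every accuracy. Compressibility of the solution is proved from the assumptions on the data. For finite-range interactions we also give a convex training procedure with a running time of the same order. In contrast, every fixed tensor-product orthonormal basis needs superpolynomially many terms already for $-\Delta u=1$.

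## 1. Introduction

Exit times of particle systems and prices of barrier options solve Partial Differential Equations (PDEs) in many variables with absorbing boundary conditions. Grid-based solvers for such problems suffer from the *curse of dimensionality*. Monte Carlo methods avoid it, but need about $\epsilon^{-2}$ samples to reach accuracy $\epsilon$. One would like a method that combines mild dependence on the dimension with the convergence order of spectral methods.

Compressive sensing and deep learning offer a route to this goal. Brugiapaglia et al. (2024) proved a *practical existence theorem* for PINNs on the torus: trained networks match the best sparse Fourier approximation of the solution, using a number of collocation points logarithmic in $d$. Their result requires periodicity and a nearly constant diffusion coefficient, and it gives a rate only if the solution is known to be compressible. They list as open problems the treatment of non-periodic boundary conditions, larger coefficients, advection, and losses involving both space and time.

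This paper addresses these problems together. The starting point is that the boundary layer of a Dirichlet problem couples all $d$ variables, but in space-time it can be factored out exactly. The remaining factor, or its logarithm, is highly compressible.

### 1.1 Main contributions

**i) A practical existence theorem for Dirichlet PINNs.** Theorem 2 bounds the network size and the number of collocation points needed for uniform error $\epsilon$. The exponent of $1/\epsilon$ can be arbitrarily small. The coefficients need not be small, the data need not be compatible with the boundary, and the interacting groups of variables need not be known.

**ii) Compressibility of solutions.** Theorem 7 derives the required sparsity from the data. It covers problems with no decay in the importance of the variables, including diffusion coefficients of contrast $e^{cd}$. Here high dimension helps. Absorption at the boundary is so fast that only short times matter, and at short times a cluster expansion converges for any interaction strength.

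**iii) Convex training.** For finite-range interactions, Theorem 3 replaces the training problem by small convex least-squares problems and bounds the total running time.

**iv) An obstruction for tensor-product bases.** Proposition 1 shows that replacing the Fourier basis by sines, cosines or Legendre polynomials cannot give polynomial complexity.

### 1.2 Contextualization of our contributions

Practical existence theorems were introduced by Adcock and Dexter (2021). The PDE version of Brugiapaglia et al. (2024) rests on compressive Fourier collocation (Wang and Brugiapaglia, 2024). Like the sparse spectral method of Gross and Iwen (2023), it is periodic. Compressive collocation with Dirichlet conditions was studied by Brugiapaglia (2020) in the sine basis, with sample complexity exponential in $d$.

Polynomial-size networks for Dirichlet problems have been obtained by emulating walk-on-spheres estimators (Grohs and Herrmann, 2022; Kleinberg and Kruse, 2026). These results allow more general domains and rougher data than ours, but they are limited by the Monte Carlo rate. Other approaches use low eigenspaces (Marwah et al., 2021), boundary-adapted PINNs (Tepakbong et al., 2026), or Barron regularity, either on $\mathbb R^d$ (Chen et al., 2021, 2026) or with boundaries (Wojtowytsch, 2026). High-order convergence is known for sums of one-dimensional operators (Grasedyck, 2004; Dahmen et al., 2016), and we borrow from those works the representation of the inverse as a time integral. We know of no earlier result giving uniform convergence of arbitrary order, with polynomial dependence on $d$, for non-separable Dirichlet problems.

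Several of our tools are classical:

- Dividing by the survival probability is a Doob transform, and the exponential ansatz resembles a Jastrow factor.
- Transferring $\ell^p$ summability from data to solutions follows Cohen et al. (2011).
- Lens-shaped complex domains appear in Stenger (1993), and diamond-shaped ones for the heat equation in Strohmaier and Waters (2022).
- Short-time cluster expansions were used for diffusions without absorption by Dereudre and Rœlly (2005). Cluster expansions were used algorithmically by Helmuth et al. (2020) and Wild and Alhambra (2023).

### 1.3 Outline of the paper

The model problem, the networks and the main theorem are in §2. Convex training is described in §3. All proofs are in §4, and limitations are discussed in §5.

## 2. Problem setting

**Notation.** Let $\Omega=(0,1)^d$ and $[d]=\{1,\dots,d\}$. The letter $S$ denotes a nonempty subset of $[d]$, and $x_S=(x_i)_{i\in S}$. For a family $A$ of such sets, $\bar A$ is their union. We call $A$ *connected* if it is nonempty and its intersection graph is connected.

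Let $P_t$ be the Dirichlet heat semigroup on $(0,1)$, and set
$$\theta_t=P_t1,\qquad \ell_t=\theta_t'/\theta_t,\qquad \Theta_t(x)=\prod_{i=1}^d\theta_t(x_i).$$
We write $\mathsf T_\nu$ for tensor Chebyshev polynomials and $\langle\nu\rangle=\prod_i(1+|\nu_i|)$. The hyperbolic cross of order $s$ is $\{\langle\nu\rangle\le s\}$. Constants $c,C>0$ may change from line to line and never depend on $d$ or $\epsilon$.

**Model problem.** For real data with $\rho\ge0$, consider
$$\mathscr Lu:=-\Delta u-b(x)\cdot\nabla u+\rho(x)u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{1}$$
The equation $-\nabla\cdot(a\nabla u)+\rho u=f$ takes this form after division by $a$. We also treat the time-dependent solution $v(t)=e^{-t\mathscr L}f$, which satisfies $u=\int_0^\infty v(t)\,dt$.

Fix $r_0>0$ and let $\mathcal O=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<r_0\}$. We assume
$$f=\sum_Sf_S,\qquad \rho=\sum_S\rho_S,\qquad b_i=\sum_{S\ni i}b_{i,S}.$$
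Each summand depends only on $x_S$, is real on $\Omega$, and is bounded and holomorphic on $\mathcal O^S$. The *strength* of the interaction $S$ is
$$J_S=\sup_{\mathcal O^S}|f_S|+\sup_{\mathcal O^S}|\rho_S|+\sum_{i\in S}\sup_{\mathcal O^S}|b_{i,S}|.$$
We consider a global summability condition and a weaker local one:
$$\text{(G)}\quad\sum_S\omega^{|S|}J_S^p\le B,\qquad\qquad\text{(L)}\quad\max_{i\in[d]}\sum_{S\ni i}\omega^{|S|}J_S^p\le B.$$

In the following examples, the stated condition holds for every $p>0$ and $\omega\ge1$, with $B$ independent of $d$.

- Condition (G) holds for analytic data depending on boundedly many unknown variables. It also holds for functions such as $\exp(\sum_j2^{-j}\sin2\pi x_j)$.
- Condition (L) holds for the exit-time problem $-\nabla\cdot(a\nabla u)=a$ with $a=\exp(\sum_{ij}\Phi_{ij}(x_i,x_j))$. Here the sum runs over the edges of any bounded-degree graph, and the $\Phi_{ij}$ are uniformly analytic.

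Even the simplest instance is not sparse in a conventional basis.

**Proposition 1 (Failure of tensor-product bases).** *There is an absolute constant $C$ with the following property. Let $\{\phi_k\}$ be any orthonormal basis of $L^2(0,1)$, and let $u$ solve (1) with $b=0$, $\rho=0$, $f=1$. For all large $d$, the $L^2(\Omega)$-distance from $u$ to any linear combination of at most $d^{(\log d)/2}$ products $\prod_i\phi_{k_i}(x_i)$ is at least $d^{-C}$.*

### 2.1 Physics-Informed Neural Networks (PINNs) with survival layer

The architecture has parameters $\chi\in\{0,1\}$, $K,T>0$ and $M,s\in\mathbb N$. Set
$$\Gamma=d^{\chi},\qquad \sigma=K^{-40},\qquad Q=[\sigma,T]\times[\sigma,1-\sigma]^d.$$
A fixed first layer computes the values $\theta_t(x_i)$. It also maps $Q$ onto $[-1,1]^{d+1}$ by
$$\xi_0=\frac{2\log(t/\sigma)}{\log(T/\sigma)}-1,\qquad \xi_i=\frac{\zeta(x_i)}{\zeta(1-\sigma)},\qquad \zeta(x)=\tanh\Big(\frac1{2M}\log\frac x{1-x}\Big).$$

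A *head* is a sum $\sum_\nu z_\nu\mathsf T_\nu(\xi)$ with real trainable weights such that:

- the weights are supported in the hyperbolic cross of order $s$, and $\sum_\nu|z_\nu|\le K^3$;
- at most $\Gamma s$ weights are nonzero;
- for each $i\in[d]$, at most $s$ nonzero weights have $\nu_i\ne0$.

The class $\mathcal N$ consists of pairs of heads $\psi=(\hat W,\hat N)$. If $\chi=0$, we require $\hat W=0$. If $\chi=1$, the weights of $\hat W$ must satisfy
$$\sum_{\nu:\,\nu_i\neq0}|z_\nu|\le\log K\qquad\text{for all }i\in[d].\tag{2}$$
The outputs are
$$\hat v=\Theta_t\,e^{\hat W}\hat N,\qquad \hat u(x)=\Pi(x)\sum_k\alpha_k\,\hat v(t_k,x).\tag{3}$$
Here $(t_k,\alpha_k)$ is the quadrature rule for $\int_\sigma^T dt$ given by $\lceil d\log^3(dK)\rceil$ Gauss–Legendre nodes in $\log t$. The cutoff $\Pi$ is a product of piecewise linear functions. It takes values in $[0,1]$, equals $1$ on $[2\sigma,1-2\sigma]^d$, and vanishes outside $[\sigma,1-\sigma]^d$. Thus $\hat u$ satisfies the boundary condition exactly.

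Rectified quadratic units reproduce products. Hence $\hat v$ is a network with $O(d+\Gamma s^2)$ units, comprising the fixed layer, rectified quadratic and linear units, and one exponential.

Let $\boldsymbol\ell=(\ell_t(x_i))_{i}$, $\mathscr A=\Delta+(2\boldsymbol\ell+b)\cdot\nabla$ and $V=b\cdot\boldsymbol\ell-\rho$. The residuals are
$$\begin{aligned}R_1&=\partial_t\hat W-\mathscr A\hat W-|\nabla\hat W|^2-\chi V,&R_3&=\hat W(\sigma,\cdot),\\ R_2&=\partial_t\hat N-\mathscr A\hat N-2\nabla\hat W\cdot\nabla\hat N-(1-\chi)V\hat N,\quad&R_4&=\hat N(\sigma,\cdot)-f.\end{aligned}$$
Since $\Theta$ solves the heat equation, direct differentiation gives
$$(\partial_t+\mathscr L)\hat v=\Theta e^{\hat W}(\hat NR_1+R_2).\tag{4}$$
We draw $m$ independent collocation points $q_j\in Q$ by setting $\xi_i=\cos y_i$, with $y$ uniform on $[0,2\pi]^{d+1}$. The training loss is
$$\operatorname{Loss}(\psi)=\Big(\frac1m\sum_{j=1}^m\sum_{k=1}^4R_k(q_j)^2\Big)^{1/2}.$$
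It uses only $m$ point values of $b$, $\rho$ and $f$.

### 2.2 A practical existence theorem for Dirichlet PINNs

**Theorem 2 (Practical existence theorem for high-dimensional Dirichlet PINNs).** *There is an absolute constant $C_0$ with the following property. Let $\eta\in(0,1]$, $r_0>0$ and $p=\eta/C_0$. There exists $\omega=\omega(\eta,r_0)$ such that, for every $B\ge1$, there are $C,c_*>0$ for which the following holds. For $d\in\mathbb N$ and $\epsilon,\gamma\in(0,1/2]$, define $\mathsf S$ by one of three cases:*

| Case | Data | Accuracy | $\mathsf S$ |
|---|---|---|---|
| (a) | (G) | any $\epsilon$ | $C\epsilon^{-\eta}$ |
| (b) | (L) | $\epsilon\ge e^{-c_*d}$ | $Cd\,(d/\epsilon)^{\eta}$ |
| (c) | (L) | any $\epsilon$ | $e^{Cd}\epsilon^{-\eta}$ |

*There is a class $\mathcal N$ as in §2.1, depending only on $\eta,r_0,B,d,\epsilon$ and the case, whose networks $\hat v$ have at most $\mathsf S$ nonzero trainable weights and $O(d+\mathsf S)$ units. If*
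$$m\ge\mathsf S\log(2d/\gamma),$$
*then with probability at least $1-\gamma$, simultaneously for all admissible $b,\rho,f$:*

1. *$\min_{\mathcal N}\operatorname{Loss}\le K^{-8}$;*
2. *every $\psi\in\mathcal N$ with $\operatorname{Loss}(\psi)\le K^{-7}$, and in particular every minimizer, satisfies*
$$\|u-\hat u\|_{L^\infty(\Omega)}\le\epsilon,\qquad\|v-\hat v\|_{L^\infty(Q)}\le\epsilon.$$

**Proof sketch.** We write $v=\Theta e^WN$ and show that $W$ and $N$ are rapidly convergent sums of functions of few variables. Truncating them gives a network with small loss. Conversely, the residuals of every network in $\mathcal N$ are close to sparse trigonometric polynomials in $y$. The restricted isometry property therefore converts a small loss into uniformly small residuals, and the maximum principle bounds the error. The full proof is in §4.3.

We highlight four features of the theorem.

(i) The sample complexity is polynomial in $d$ and $1/\epsilon$ in every regime. If $\epsilon<e^{-c_*d}$, case (c) gives $\mathsf S\le\epsilon^{-\eta-C/c_*}$. If $\epsilon\le e^{-Cd/\eta}$, it gives $\mathsf S\le\epsilon^{-2\eta}$. Under (L), the exponent is thus small except when $\log(1/\epsilon)$ is comparable to $d$.

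(ii) The error is uniform. This matters because almost all the volume of a high-dimensional cube lies near its boundary, so an $L^2$ bound says little about the interior.

(iii) The factor $d$ in case (b) is necessary. Any $d-1$ points annihilate some $f=\sum_if_i(x_i-\frac12)$ with $\max_i|f_i|=1$. For $\mathscr L=-\Delta$,
$$u(x)=\sum_if_i\int_0^\infty \big[P_t(\cdot-\tfrac12)\big](x_i)\prod_{l\ne i}\theta_t(x_l)\,dt.$$
Choose $x_i\in\{\frac14,\frac34\}$ according to the sign of $f_i$. Then every term is nonnegative, and the times $t\le c/\log2d$ give $u(x)\ge c/\log2d$.

(iv) The training loss certifies the error, whichever optimizer produced the network.

## 3. Convex training for finite-range interactions

We say that the data have *range $k$* if every interaction present has $|S|\le k$ and $J_S\le k$, and every variable occurs in at most $k$ interactions. In this section the interactions are known and can be evaluated individually.

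For a family $A$ of interactions, consider the time-dependent problem in the variables $x_{\bar A}$ that retains only the interactions in $A$. Let $w_A^0$ and $w_A^1$ be its solutions with initial data $1$ and $\sum_{S\in A}f_S$, each divided by $\Theta_{\bar A}:=\prod_{i\in\bar A}\theta_t(x_i)$. Set $w^0_\emptyset=1$ and $w^1_\emptyset=0$.

**Algorithm 1 (Cluster collocation).**

1. List all connected families $A$ with $|A|\le n$.
2. For each nonempty subfamily $A'$ of a listed family, approximate $w^0_{A'}$ and $w^1_{A'}$ by networks with $\chi=0$. Train each by least squares over an $\ell^1$-ball on a full hyperbolic cross.
3. Form
$$\tilde W=\sum_A\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\log\hat w^0_{A'},\qquad\tilde N=\sum_A\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\frac{\hat w^1_{A'}}{\hat w^0_{A'}}.$$
4. Set $\tilde v=0$ wherever some listed $A$ has $\Theta_{\bar A}<\sqrt\sigma$. Set $\tilde v=\Theta e^{\tilde W}\tilde N$ elsewhere. Define $\tilde u$ from $\tilde v$ as in (3).

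We count arithmetic operations, random draws, and evaluations of elementary functions, of $\theta_t$ and $\ell_t$, and of individual interactions.

**Theorem 3 (Running time).** *For all $\eta\in(0,1]$, $r_0>0$ and $k\in\mathbb N$, there are $C,c_*>0$ with the following property. For data of range $k$ and $e^{-c_*d}\le\epsilon\le1/2$, Algorithm 1 with suitable parameters uses at most $Cd(d/\epsilon)^\eta$ operations. With probability at least $0.99$, its output satisfies $\|u-\tilde u\|_{L^\infty(\Omega)}\le\epsilon$. Each evaluation of $\tilde u$ costs at most $Cd^2(d/\epsilon)^\eta$ operations.*

## 4. Proof of the practical existence theorem

### 4.1 Some preliminary facts

We use two published results.

**Restricted isometry** (Brugiapaglia et al., 2021). Let $\Lambda\subset\mathbb Z^{d+1}$ be finite, and let $y_1,\dots,y_m$ be independent uniform points on the torus. Suppose
$$m\ge Cn\big(\log^2(2n)\log(e|\Lambda|)+\log(2/\gamma)\big).$$
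Then, with probability at least $1-\gamma$, every trigonometric polynomial $g$ with at most $n$ frequencies, all in $\Lambda$, satisfies $\|g\|_{L^2}^2\le\frac2m\sum_j|g(y_j)|^2$. The $L^2$ norm is taken for the normalized measure.

**Cluster expansion** (Kotecký and Preiss, 1986; Friedli and Velenik, 2017, Theorem 5.4). Consider finitely many polymers $A$ with a symmetric, reflexive incompatibility relation $\nsim$. Their partition function is the sum, over sets of pairwise compatible polymers, of the product of their activities. Suppose $y_A\ge0$, $a_A>0$ and
$$\sum_{A'\nsim A}y_{A'}e^{a_{A'}}\le a_A\quad\text{for all }A.$$
The Taylor series of the logarithm of the partition function contains only monomials with connected incompatibility graph. The sum of the absolute values of its terms at $y$ is at most $\sum_Ay_Ae^{a_A}$.

Next we study the conditioned heat flow in one variable. For small $\beta>0$, let
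$$D=\{x+iy:|y|<\beta\min(x,1-x)\},\qquad\Sigma=\{t\ne0:|\arg t|<\beta\}.$$
Put $\delta(z)=\min(|z|,|1-z|)$, $r_t=\min(|t|,1)^{1/2}$ and $\mathsf m_t=\min(1,\delta/r_t)$ for $t\in\Sigma$, and $\mathsf m_0=1$. Let $X$ and $Y$ be the spaces of holomorphic functions on $D$ with norms
$$\|\phi\|_X=\sup|\phi|+\sup\delta^{1/2}|\phi'|,\qquad\|\phi\|_Y=\sup\delta|\phi|.$$
Then $X$ is a Banach algebra and $\|\psi\phi\|_Y\le\|\psi\|_X\|\phi\|_Y$. Define
$$U(t,t')\phi=\theta_t^{-1}P_{t-t'}(\theta_{t'}\phi),\qquad\mathsf D_t\phi=\phi'+\ell_t\phi.$$
These propagators satisfy $U(t,t')1=1$ and $U(t,t')U(t',t'')=U(t,t'')$.

**Lemma 4.** *If $\beta$ is small enough, the following hold for $t'\in\Sigma\cup\{0\}$, $\tau\in\Sigma$ and $t=t'+\tau$.*

*(a) $c\,\mathsf m_t\le|e^{\pi^2t}\theta_t|\le C\mathsf m_t$ and $|\ell_t|\le C/\delta$ on $D$. Hence $\|\mathsf D_t\|_{X\to Y}\le C$.*

*(b) $U(t,t')$ has norm at most $C$ on $X$ and on $Y$, and at most $Cr_\tau^{-3/2}$ from $Y$ to $X$.*

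*(c) For real $t\le1$, $|U(t,0)\phi-\phi|\le Ct^{1/4}\|\phi\|_X$ on $(0,1)$.*

**Proof.** *Kernel bound.* Let $p_\tau$ be the Dirichlet heat kernel. Put $r=r_\tau$ and $G(z)=r^{-1}e^{-c|z|^2/r^2}$. Initially take $\beta=1/10$. Let $z\in D$, and let $y$ lie on the broken line from $0$ through $z$ to $1$.

For $|\tau|\le1$, the method of images writes $p_\tau(z,y)$ as a signed sum of Gaussians at the points $z\pm y+2j$, $j\in\mathbb Z$. Each of these points satisfies $|\operatorname{Im}|\le\beta|\operatorname{Re}|$ and $|\operatorname{Re}|\ge|\operatorname{Re}(z-y)|$. Hence $|e^{\pi^2\tau}p_\tau|\le CG(z-y)$, and this bound persists when either argument of $p_\tau$ moves by at most $3r$. For $|\tau|>1$, the same bound follows from the sine series.

The kernel is entire and vanishes when either argument is $0$ or $1$. Schwarz's lemma therefore gives
$$|e^{\pi^2\tau}p_\tau(z',y)|\le C\mathsf m_\tau(z')\mathsf m_\tau(y)G(z-y)\qquad(|z'-z|\le r).\tag{5}$$

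*Part (a).* Integrating (5) gives the upper bound for $\theta_t$ within distance $r_t$ of $D$. The lower bound is classical for real arguments. For $x\in[0,\frac12]$, the function $(t,z)\mapsto e^{\pi^2t}\theta_t(z)/z$ is thus at least $c/(x+r_t)$ at $(|t|,x)$. It is bounded by $C/(x+r_t)$ on the polydisc with this center and radii $c|t|$ and $c(x+r_t)$.

By Cauchy's estimate and symmetry, after decreasing $\beta$ the lower bound holds for all $t\in\Sigma$ and all $z$ within distance $\beta r_t$ of $D$. Cauchy's estimate on a disc of radius $c\delta(z)$ then gives $|\ell_t|\le C/\delta$.

*Parts (b) and (c).* Deform the integration contour to the broken line. The kernel of $U(t,t')$ is $\mathsf k(z,y)=p_\tau(z,y)\theta_{t'}(y)/\theta_t(z)$. We claim that
$$\mathsf m_\tau(z')\mathsf m_{t'}(y)\le C\mathsf m_t(z')(1+|z'-y|/r).$$
If $|t'|\le|\tau|$, use $\mathsf m_\tau\le2\mathsf m_t$. Otherwise use $\mathsf m_{t'}(y)\le\mathsf m_{t'}(z')+|z'-y|/r_{t'}$, together with $\mathsf m_\tau/r_{t'}\le\mathsf m_{t'}/r$ and $\mathsf m_{t'}\le2\mathsf m_t$.

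Combining this with (5), and applying Cauchy's estimate on $|z'-z|\le\beta r$, we obtain
$$|\mathsf k(z,y)|+r|\partial_z\mathsf k(z,y)|\le C\mathsf m_\tau(y)G(z-y).\tag{6}$$
Since $\mathsf m_\tau(y)/\delta(y)\le2(1+|z-y|/r)/(\delta(z)+r)$, it follows that
$$|U\phi|+r|(U\phi)'|\le C\|\phi\|_Y/(\delta+r).$$
This proves the two bounds with domain $Y$.

For $\phi\in X$, integration along the segment from $z$ to $y$ gives $|\phi(y)-\phi(z)|\le C\|\phi\|_X|y-z|\delta(z)^{-1/2}$. Combining this with (6) and $\int\partial_z\mathsf k\,dy=0$ proves the bound on $X$. Part (c) follows from (6), because elements of $X$ are Hölder continuous of order $1/2$ on $(0,1)$. ∎

For functions on $D^d$, define the Banach algebra norm
$$\|g\|=\inf\Big\{\sum_j\prod_i\|\phi_{j,i}\|_X:\ g(z)=\sum_j\prod_i\phi_{j,i}(z_i)\Big\}.$$
It dominates the supremum norm. If $g$ depends only on $z_S$, the factors with $i\notin S$ can be taken equal to $1$.

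Fix $\beta$ so small that $\overline D$ lies inside a Bernstein ellipse of $[0,1]$ contained in $\mathcal O$. Chebyshev expansion then gives
$$\|f_S\|+\|\rho_S\|+\sum_{i\in S}\|b_{i,S}\|\le C^{|S|}J_S.\tag{7}$$

A *block on $S$* is a holomorphic function $g(t,z_S)$ on $\{t\in\Sigma:|t|<2T\}\times D^S$, real for real arguments, with $\|g\|_*:=\sup_t\|g(t)\|<\infty$. We write $g_\nu$ for its coefficients in the basis $\mathsf T_\nu(\xi)$ on $Q$.

**Lemma 5.** *Let $0<q\le1/4$ and $M=2\lceil4/q\rceil$. There are $\omega_q,K_0\ge1$, depending only on $q$ and $r_0$, such that the following hold for $K\ge K_0$ and $1/K\le T\le K$.*

*(a) Every block on $S$ satisfies*
$$|g_\nu|\le\omega_q^{|S|}\|g\|_*e^{-c\nu_0/\log K},\qquad \sum_\nu|g_\nu|\le\omega_q^{|S|}\|g\|_*\log K,$$
$$\sum_\nu\langle\nu\rangle^2|g_\nu|^q\le K^q\omega_q^{|S|}\|g\|_*^q.$$

*(b) Each of $\xi_0'(t)$, $\xi_i'(x_i)$, $\xi_i''(x_i)$ and $\ell_t(x_i)$ is within $\sigma^4$ on $Q$ of a polynomial in $(\xi_0,\xi_i)$ of degree at most $\sigma^{-q}$.*

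**Proof.** The inverse of $\zeta$ is given by $x/(1-x)=((1+\zeta)/(1-\zeta))^M$. It maps a diamond $D'=\{|\operatorname{Im}\zeta|<c_M(1-|\operatorname{Re}\zeta|)\}$ into $D$, with $\delta(x)\asymp(1-|\operatorname{Re}\zeta|)^M$.

An element $\phi\in X$ differs from its value at the nearest endpoint by at most $C\|\phi\|_X\delta^{1/2}$. By Cauchy's estimate, its derivatives in $\zeta$ up to order $M/2$ are bounded on $(-1,1)$. Its Chebyshev coefficients in $\xi$ are therefore at most $C_M(1+k)^{-M/2}\|\phi\|_X$, uniformly in $\sigma$.

In the variable $\log t$, a block is holomorphic in a fixed neighborhood of an interval of length at most $41\log K$. Thus
$$|g_\nu|\le2\|g\|_*e^{-c\nu_0/\log K}\prod_{i\in S}C_M(1+\nu_i)^{-M/2},$$
and $g_\nu=0$ if $\nu_i\ne0$ for some $i\in[d]\setminus S$. Summing, with $qM/2\ge4$, proves (a).

For (b), note that $1-\zeta(1-\sigma)\asymp\sigma^{1/M}$. The Bernstein ellipse in $\xi_i$ with parameter $1+c\sigma^{1/(2M)}$ therefore corresponds to points of $D'$ with $\delta(x)\ge c\sigma$. On the product of this ellipse and the one in time, the four functions are holomorphic and bounded by $C\sigma^{-2}$. Degree $C\sigma^{-1/(2M)}\log^2K\le\sigma^{-q}$ suffices. ∎

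### 4.2 Compressibility of Dirichlet solutions

Assume (L) with $p\le1/16$, and discard the sets with $J_S=0$. Put
$$I_S=\omega^{|S|}J_S^p,\qquad I=1+\sum_SI_S,\qquad \bar t=|t|^{1/4}+|t|.$$
For $h\in\mathbb C$, define
$$w(t,h)=\Theta_t^{-1}e^{-t\mathscr L}\prod_S(1+hf_S),\qquad\text{so that}\quad v=\Theta\,\partial_hw|_{h=0}.$$

**Lemma 6.** *Let $\omega$ exceed a constant depending only on $r_0$. Then $w=\sum_AZ_A$, summed over all families $A$, with $Z_\emptyset=1$. Each $Z_A$ is a polynomial in $h$, holomorphic in $(t,z_{\bar A})\in\Sigma\times D^{\bar A}$, and real for real arguments. If $\bar A\cap\bar A'=\emptyset$, then $Z_{A\cup A'}=Z_AZ_{A'}$. For every $\lambda\ge B^{1/(2p)}$,*
$$\|Z_A\|\le\prod_{S\in A}\lambda^{-1}J_S^{1/2}e^{C_\lambda(|h|+\bar t)I_S},\qquad\|w\|\le e^{C(|h|+\bar t)I}.\tag{8}$$
*For $h=0$ and real $t\le I^{-4}$, we have on $\Omega$*
$$|w-1|\le CIt^{1/4},\qquad|\partial_hw-f|\le CI^2t^{1/4}.\tag{9}$$

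**Proof.** For real $t$, iterate Duhamel's formula around the Dirichlet Laplacian. The series converges in $L^2$ because $\|\nabla e^{\tau\Delta}\|_{2\to2}\le\tau^{-1/2}$. After division by $\Theta$, its terms consist of propagators $U^{\otimes d}$ separated by *vertices* of three kinds:

- initial vertices $hf_S$, at time zero and at most one for each $S$;
- reaction vertices $-\rho_S$;
- derivative vertices $b_{i,S}\mathsf D_{t'}$, where $\mathsf D_{t'}$ acts on the coordinate $i$.

Let $Z_A$ collect the terms that use exactly the sets in $A$. Write the integral over $k$ ordered times as $1/k!$ times the integral of the time-ordered product over $[0,t]^k$. The integrand factors over disjoint sets of coordinates, which proves multiplicativity. For $t\in\Sigma$, we integrate along the segment from $0$ to $t$. The bounds below give locally uniform convergence, and hence holomorphy.

Expand every coefficient into products using (7), and consider one coordinate $i$. Propagators compose across vertices whose sets do not contain $i$, and $U1=1$. So at most one propagator needs to be estimated for each vertex containing $i$.

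Suppose a derivative in the coordinate $i$ is followed, after a time $\tau$, by the next such derivative or by the final time. Suppose $j$ multiplications in that coordinate occur in between. The derivative maps $X$ to $Y$. We stay in $Y$ until the longest of the $j+1$ time intervals, return to $X$ across that interval, and then stay in $X$. By Lemma 4, this costs $C^{j+1}\kappa(|\tau|)$ times the norms of the multipliers, where $\kappa(\tau)=\min(\tau,1)^{-3/4}$.

Consequently, the vertices on $S$ have total weight at most $\mu_S=C_1^{|S|}J_S$, with $C_1=C_1(r_0)$. The singular factors couple only consecutive derivative vertices in the same coordinate. The sum of the norms of all terms is therefore at most
$$\prod_S(1+|h|\mu_S)e^{|t|\mu_S}\ \prod_iF\Big(\sum_{S\ni i}\mu_S,|t|\Big),\tag{10}$$
where, with $t_{k+1}=t$,
$$F(\mu,t)=\sum_{k\ge0}\mu^k\int_{0<t_1<\dots<t_k<t}\prod_{j=1}^k\kappa(t_{j+1}-t_j)\,dt_1\cdots dt_k.$$

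The function $F$ increases in $t$ and satisfies $F=1+\mu\,\kappa*F$. For $\mu\le\mu_0$, split this convolution at a time $\tau_0\le1$ with $4\mu_0\tau_0^{1/4}\le1/2$. This gives
$$F(\mu,t)\le\big(1-4\mu\min(t,\tau_0)^{1/4}\big)^{-1}\Big(1+\mu\kappa(\tau_0)\int_0^tF\Big).$$
Gronwall's inequality yields $F\le e^{C(\mu_0)\mu\bar t}$. For $\omega\ge2C_1$ we have $|S|\mu_S\le CI_S$, which proves the second bound in (8).

For the first bound, put $\tilde\mu_S=\lambda C_1^{|S|}J_S^{1/2}\ge\mu_S$. Every term of $Z_A$ uses each $S\in A$ at least once. Hence $\|Z_A\|$ is at most $\prod_{S\in A}\mu_S/\tilde\mu_S$ times (10), restricted to $A$ and evaluated at $\tilde\mu$. Since $|S|\tilde\mu_S\le C\lambda I_S$, the bound follows.

Finally, the terms with a vertex at a positive time are majorized, coefficientwise in $h$, by $(e^{C\bar tI}-1)\prod_S(1+|h|\mu_S)$. The remaining terms contribute $1$ to $w|_{h=0}$ and $U(t,0)^{\otimes d}f$ to $\partial_hw|_{h=0}$. For real times $U$ is a Markov operator. Lemma 4(c) and telescoping over the coordinates give $|U(t,0)^{\otimes d}f-f|\le CIt^{1/4}$. This proves (9). ∎

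Let $K\ge\max\{K_0,\Gamma,T,1/T,\epsilon^{-2}\}$. We call the problem *$(\chi,q,K,T)$-compressible* if $v=\Theta e^WN$ for $0<t<2T$ and the conditions below hold. Here $W=0$ when $\chi=0$, and $\Theta e^W=e^{-t\mathscr L}1$ when $\chi=1$.

- **(H1)** Each of $W,N,f,\rho,b$ is a sum of blocks $g_S$ with
$$\max_i\sum_{S\ni i}\omega_q^{|S|}\|g_S\|_*^q\le K^q,\qquad\sum_S\omega_q^{|S|}\|g_S\|_*^q\le\Gamma K^q.$$
The blocks of $b_i$ have $S\ni i$, and the blocks of all components of $b$ are counted together.
- **(H2)** For $W$, the first of these sums is at most $1$.
- **(H3)** $|W|+|N-f|\le K^{-9}$ on $\Omega$ at time $\sigma$.
- **(H4)** $\sup_{t\ge T}\|v(t)\|_\infty+\int_T^\infty\|v(t)\|_\infty\,dt\le\epsilon/4$.

**Theorem 7 (Compressibility).** *Let $p\le1/16$ and $q=4p$, and let $\omega$ be large in terms of $p$ and $r_0$. In the three cases of Theorem 2, the problem is respectively:*

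*(a) $(0,q,C\epsilon^{-2},T)$-compressible;*

*(b) $(1,q,C(d/\epsilon)^2,T)$-compressible;*

*(c) $(0,2q/\alpha,e^{Cd}\epsilon^{-\alpha},T)$-compressible, for some $\alpha\ge2$.*

*The constants $C,c_*,\alpha$ depend only on $p,r_0,B$, and $C$ may be increased. The time $T$ depends only on these parameters, $d$ and $\epsilon$.*

**Proof.** **Step 1: Decay in time.** We have $|b_i|\le B^{1/p}$ and $\|f\|_\infty\le CI$. Fix $t_0\le1$. If the diffusion with generator $\Delta+b\cdot\nabla$ stays in $\Omega$ for a time $t_0$, then each of its $d$ independent Brownian increments has modulus at most $1+B^{1/p}$. This has probability at most $e^{-c(t_0)d}$. Since $\rho\ge0$, the Feynman–Kac formula and the Markov property give
$$\|v(t)\|_\infty\le CIe^{-c(t_0)d\lfloor t/t_0\rfloor}.\tag{11}$$
In cases (a) and (c), take $t_0=1$. Then (H4) holds with $T=C(1+d^{-1}\log(1/\epsilon))\ge1$.

In all three cases, $K$ will exceed a large multiple of $I^2$, so (H3) follows from (9). In cases (a) and (b), the data satisfy (H1) by (7), provided $\omega\ge2C_1\omega_q$.

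**Step 2: Case (c).** Take $N=\partial_hw|_{h=0}$. By (8) and Cauchy's estimate on $|h|=1$,
$$\|N\|_*\le e^{Cd(1+T)}\le e^{Cd}\epsilon^{-\alpha}$$
for some $\alpha\ge2$. Regard $N$, $f$, $\rho$ and each $b_i$ as single blocks on $[d]$. Increasing the constant in $K=e^{Cd}\epsilon^{-\alpha}$ absorbs the factor $d\,\omega_{2q/\alpha}^d$ and gives (H1).

**Step 3: Case (a).** Again take $N=\partial_hw|_{h=0}$, now with blocks $N_S=\sum_{\bar A=S}\partial_hZ_A|_{h=0}$. Under (G), the bound (8) gives
$$\sum_S\omega_q^{|S|}\|N_S\|_*^q\le e^{Cq(1+T)}\prod_S\big(1+\omega_q^{|S|}J_S^{2p}\big)\le Ce^{Cq(1+T)}.$$
If $d$ exceeds a constant $d_0$, the right-hand side is at most $C\epsilon^{-q}$, and (H1) follows.

If $d\le d_0$, we restart the flow to bound $N$ as a single block. The dimension is now bounded, so constants may depend on it. The polynomial bound of Step 2 is $\|N\|_*\le C\epsilon^{-\alpha}$, and we use the parameters of case (c), namely $(0,2q/\alpha,C\epsilon^{-\alpha},T)$. They give the same value $C\epsilon^{-2q}$ of the quantity $K^q$, which is all that enters the complexity bounds. For $d\le d_0$, statement (a) is to be read with these parameters.

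**Step 4: Case (b).** We first record a counting bound. If $x_S\ge0$, then
$$\max_i\sum_{S\ni i}2^{|S|}x_S\le1\quad\Longrightarrow\quad\max_i\sum_{A\text{ connected},\ i\in\bar A}\ \prod_{S\in A}x_S\le1.\tag{12}$$
To prove it, induct on the largest allowed $|A|$, and remove from $A$ one set $S\ni i$. The remaining components have disjoint unions, and each meets $S$. By induction their total contribution is at most $2^{|S|}$.

Now put $x_S=(2/\lambda)^{1/2}J_S^{1/4}$ and $y_A=\prod_{S\in A}x_S$. Take $\omega\ge\max(2e,4\omega_q)$, and choose $\lambda$ so large that, for every $i$,
$$\sum_{S\ni i}(2e)^{|S|}x_S\le1,\qquad\sum_{S\ni i}(4\omega_q)^{|S|}x_S^q\le1.\tag{13}$$
This is possible by (L), since $q/4=p$. By (8), there are constants $t_0,h_0\in(0,1/2]$ such that $\|Z_A\|\le y_A^2$ for $|t|<2t_0$ and $|h|\le h_0$. Set $T=t_0$. By (11), condition (H4) holds for $e^{-c_*d}\le\epsilon\le1/2$ if $c_*$ is small enough. Note that these inequalities force $d\ge(\log2)/c_*$.

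By multiplicativity, $w$ is a partition function. Its polymers are the connected families, their activities are the $Z_A$, and two polymers are incompatible when their unions meet. By (12) and (13), the cluster expansion criterion holds for the weights $y_A$ with $a_A=|\bar A|$.

Let $L_A$ be the sum of the terms of $\log w$ whose polymers together use exactly the sets in $A$. It vanishes unless $A$ is connected. Since $\|Z_{A'}\|\le y_{A'}^2$ and $x_S\le1$, each such term has norm at most $y_A$ times its absolute value at the activities $y$. Applying the criterion to the polymers contained in $A$ gives
$$\|L_A\|\le|\bar A|\,y_A,\qquad\big\|\partial_hL_A|_{h=0}\big\|\le h_0^{-1}|\bar A|\,y_A.\tag{14}$$

Set $W_S=\sum_{\bar A=S}L_A|_{h=0}$ and $N_S=\sum_{\bar A=S}\partial_hL_A|_{h=0}$. Then $e^W=w|_{h=0}$ and $v=\Theta e^WN$. We have $\omega_q^{|\bar A|}|\bar A|^q\le\prod_{S\in A}(2\omega_q)^{|S|}$. Thus (12), (14) and the second inequality in (13) prove (H2), and also (H1) once $K\ge1/h_0$. ∎

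### 4.3 Proof of Theorem 2

Suppose the problem is $(\chi,q,K,T)$-compressible, with $q$ below an absolute constant. We enlarge $K_0(q,r_0)$ as needed. Choose $M$ as in Lemma 5, and set
$$s_0=\lceil K^{2q}\sigma^{-8q}\rceil,\qquad s=s_0^3.$$

**Step 1: A network with small loss.** Let $g$ be any of $W,N,f,\rho,b$. By (H1) and Lemma 5,
$$\sum_\nu\langle\nu\rangle^2|g_\nu|^q\le\Gamma K^{2q}.$$
The part of this sum with $\nu_i\ne0$ is at most $K^{2q}$ for each $i\in[d]$. The same bound holds for the entire sum belonging to one component $b_i$.

Keep the coefficients with $|g_\nu|>\sigma^8$. At most $\Gamma s_0$ remain. At most $s_0$ involve any given spatial variable or belong to any given $b_i$. All retained indices have $\langle\nu\rangle\le s_0$. For indices involving only time, this last assertion follows from the exponential decay in Lemma 5(a).

If a block has $\sum_\nu\langle\nu\rangle^2|g_{S,\nu}|^q=\mathsf a_S$, then $\sum_\nu\langle\nu\rangle^4|g_{S,\nu}|\le\mathsf a_S^{1/q}\le K^{2-2q}\mathsf a_S$. Hence
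$$\sum_\nu\langle\nu\rangle^4|g_\nu|\le K^3,\qquad\sum_{|g_\nu|\le\sigma^8}\langle\nu\rangle^4|g_\nu|\le\sigma^{8(1-2q)}(\Gamma K^{2q})^2\le K^3\sigma^4.\tag{15}$$
Condition (2) follows from (H2) and Lemma 5(a). The truncations of $W$ and $N$ therefore form an element of $\mathcal N$.

The exact pair $(W,N)$ has $R_1=R_2=0$. By Markov's inequality for polynomials, the weighted norm in (15) controls the sum over all variables of the first and pure second $\xi$-derivatives. On $Q$, the quantities $|\xi_0'|$, $|\xi_i'|$, $|\xi_i''|^{1/2}$ and $|\ell_t|$ are at most $C/\sigma$. Truncation thus changes each residual by at most $CK^6\sigma^2\le\sigma$. With (H3), the loss is at most $K^{-8}$ for any choice of points.

**Step 2: Small loss implies small residuals.** Let $\psi\in\mathcal N$ be arbitrary. The weighted norm in (15) of either head is at most $K^3s^4\le K^4$. In each residual, replace the data by their truncations, and replace the four functions of Lemma 5(b) by their polynomial approximations. The residual changes by at most $CK^8\sigma^3\le\sigma$ and becomes a trigonometric polynomial in $y$.

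Call a trigonometric polynomial *small* if it has at most $s^C$ frequencies, all in the hyperbolic cross of order $s^C$, with $C$ absolute. Sums and products of boundedly many small polynomials are small. Every $\mathsf T_\nu$ with $\langle\nu\rangle\le s$ is small, and so are its $\xi$-derivatives.

For fixed $i\in[d]$, the $\xi_i$-derivatives of either head are small, as is the truncation of $b_i$. They are nonzero for at most $C\Gamma s^2$ values of $i$. The time derivatives, initial values and truncations of $f$ and $\rho$ are sums of at most $\Gamma s$ small polynomials. The product $V\hat N$ occurs only when $\Gamma=1$, and then both of its modified factors are small.

Each modified residual therefore has at most $n=\Gamma s^C$ frequencies, in a fixed hyperbolic cross $\Lambda$ of order $s^C$. An index in $\Lambda$ has at most $C\log s$ nonzero entries, so $\log|\Lambda|\le C\log s\,\log(2ds)$. The restricted isometry property thus holds with probability at least $1-\gamma$ when
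$$m\ge C\,\Gamma K^{C_2q}\log(2d/\gamma),\tag{16}$$
where $C_2$ is absolute. This event depends only on the points.

Since $q$ is small, $2n\le K^2$. A polynomial with $n$ frequencies satisfies $\|g\|_\infty\le\sqrt n\|g\|_{L^2}$. Hence $\operatorname{Loss}(\psi)\le K^{-7}$ implies
$$\max_k\|R_k\|_{L^\infty(Q)}\le\sigma+\sqrt{2n}\,(K^{-7}+\sigma)\le2K^{-6}.\tag{17}$$

**Step 3: Small residuals imply small error.** By Lemma 4(a),
$$\theta_t(x)\le C\sqrt\sigma\,\theta_t(\tfrac12)\qquad\text{if }t\ge\sigma\text{ and }\delta(x)\le2\sigma.\tag{18}$$
Put $\hat E=\Theta e^{\hat W}$. By (2), changing one spatial coordinate changes $\hat W$ by at most $2\log K$. On the lateral boundary of $Q$ we therefore have
$$\hat E\le CK^2\sqrt\sigma\,\sup_Q\hat E.$$
If $\chi=0$, then $\hat E\le1$. If $\chi=1$, then $(\partial_t+\mathscr L)\hat E=R_1\hat E$, and the maximum principle with (17) gives
$$\sup_Q\hat E\le e^{2TK^{-6}}\max\Big\{e^{2K^{-6}},\,CK^{-18}\sup_Q\hat E\Big\}.$$
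In either case $\hat E\le2$.

For the exact solution, $\Theta e^W\le1$, and (H1) gives $|N|,|f|\le K^2$. By (H2), changing one coordinate changes $W$ by at most $2$. So (18) gives
$$|v(t,x)|\le CK^{-18}\qquad\text{if }\sigma\le t\le T\text{ and }\min_i\delta(x_i)\le2\sigma.\tag{19}$$

It follows that $|\hat v-v|\le CK^{-15}$ on the lateral boundary of $Q$. At time $\sigma$, (17) and (H3) give $|\hat v-v|\le CK^{-3}$. By (4), $|(\partial_t+\mathscr L)(\hat v-v)|\le CK^{-3}$. Since $T\le K$, the maximum principle yields
$$\|\hat v-v\|_{L^\infty(Q)}\le CK^{-2}.\tag{20}$$

**Step 4: Integration in time.** Let $|\arg t|\le\beta/2$ and $|t|\le3T/2$. Cauchy's estimate, Lemma 4(a) and (H2) give, on $\Omega$,
$$|t\,\partial_t\log(e^{\pi^2t}\theta_t(x_i))|\le C,\qquad|t\,\partial_tW|\le Cd.$$
For $|\arg t|\le c/d$, the modulus of $\Theta e^W$ is therefore at most a constant times its value at $\operatorname{Re}t$. Thus $|v|\le CK^2$ there.

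In the variable $\log t$, the integrand $tv$ is consequently bounded by $CK^3$ on a Bernstein ellipse with parameter $1+c/(d\log K)$. The Gauss rule in (3) then integrates $v$ over $[\sigma,T]$ with error at most $1/K$.

The weights $\alpha_k$ are positive and sum to at most $41K\log K$. The interval $(0,\sigma)$ contributes at most $\sigma K^2$. By (20) and (H4), the quadrature sum in (3) differs from $u$ on $[\sigma,1-\sigma]^d$ by at most
$$CK^{-1}\log K+\epsilon/4\le\epsilon.$$
Where $\Pi<1$, (19) and (H4) give $|u|\le\epsilon$. Hence $\|u-\hat u\|_{L^\infty(\Omega)}\le\epsilon$.

Finally, insert the parameters of Theorem 7 into (16). In the three cases, $\Gamma K^{C_2q}$ is at most
$$C\epsilon^{-8C_2p},\qquad Cd(d/\epsilon)^{8C_2p},\qquad e^{Cd}\epsilon^{-8C_2p}.$$
The same bounds hold for $\Gamma s^2$. Taking $C_0\ge8C_2$ sufficiently large proves the theorem. ∎

### 4.4 Proof of Theorem 3

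We choose small constants $\eta_1$ and $\eta_2$, in this order. We then choose $\lambda$, $t_0$, $h_0$, $c_*$ and $K=C(d/\epsilon)^2$ as in Step 4 of the proof of Theorem 7. Put $n=\lceil\eta_2\log K\rceil$.

**Truncation.** There are at most $kd$ interactions, and their intersection graph has degree at most $k^2$. Hence there are at most $kd(ek^2)^j$ connected families of size $j$. They can be listed by local search in $de^{Cj}$ operations.

For large $\lambda$, every $x_S$ is as small as we wish. By (14), we can therefore arrange that the families with $|A|>n$ contribute at most $K^{-5}$ to $W$ and to $N$.

At $h=0$ we have
$$\log w_A^0=\sum_{A'\subseteq A}L_{A'},\qquad w_A^1/w_A^0=\sum_{A'\subseteq A}\partial_hL_{A'}.$$
By Möbius inversion, Step 3 of the algorithm with exact inputs returns precisely the truncated sums. The same identities give $|\log w_A^0|\le kn$ and $|w_A^1/w_A^0|\le K^2$ for $|A|\le n$.

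**The small problems.** Add $k$ to each $\rho_S$ in a subproblem, so that its reaction coefficient is nonnegative. This multiplies its solution by a known factor in $[e^{-kn},1]$. Apply Theorem 2(c) in dimension $d'\le kn$, with exponent $\eta_1$, accuracy $\sigma$ and failure probability $K^{-3}$. The resulting space-time box contains $[\sigma,t_0]\times[\sigma,1-\sigma]^{d'}$.

By increasing the constant in Theorem 7(c), we may assume that the subproblem has $s_0\ge2^{d'+1}$. Its hyperbolic cross of order $s_0$ then has at most
$$s_0^2\sum_{\nu\in\mathbb N_0^{d'+1}}\langle\nu\rangle^{-2}\le s_0^3=s$$
elements. The full $\ell^1$-ball on this cross therefore lies in the network class of the subproblem. It also contains the network constructed in Step 1 of §4.3.

On this ball the squared loss is a convex quadratic. The ellipsoid method reaches the loss threshold of Theorem 2 in a number of operations polynomial in $e^{C(\eta_1)n}\sigma^{-\eta_1}\log K$. There are at most $de^{Cn}\le K$ subproblems. For small $\eta_1$, and then small $\eta_2$, the total cost is at most $Cd(d/\epsilon)^{\eta/2}$. All subproblems succeed with probability at least $0.99$.

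**Assembly.** Take $\eta_2$ small enough that the factors $C^{kn}$ below are at most $K$. Suppose first that $\Theta_{\bar A}<\sqrt\sigma$ for a listed $A$. Move the coordinates in $\bar A$ to $1/2$, and use (H2) and $\Theta e^W\le1$. This gives $|v|\le C^{kn}\sqrt\sigma K^2\le K^{-17}$, so the output $0$ is accurate.

Otherwise, each $w^j_{A'}$ is known to within $e^{kn}\sqrt\sigma\le K^{-19}$. Since $w^0_{A'}\ge1/K$, every logarithm and ratio in Step 3 of the algorithm is known to within $CK^{-16}$. Thus $|\tilde W-W|+|\tilde N-N|\le CK^{-5}$.

In both situations $\tilde v$ satisfies (20), and Step 4 of §4.3 applies. Evaluating $\tilde u$ takes $\lceil d\log^3(dK)\rceil$ evaluations of $\tilde v$, which gives the stated cost. ∎

### 4.5 Proof of Proposition 1

Here $u=\int_0^\infty\Theta_t\,dt$. We use the elementary bounds $\int_0^1\theta_t\ge1-C\sqrt t$ and $\theta_t\le\delta/\sqrt{\pi t}$. In particular, $\int_\Omega u\ge cd^{-2}$.

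Suppose no $\phi_k$ is constant. Then $\vartheta=\max_k|\int\phi_k|<1$. An $s$-term sum within distance $d^{-3}$ of $u$ has bounded norm, so its integral has modulus at most $C\sqrt s\,\vartheta^d$. For large $d$ this forces $s\ge cd^{-4}\vartheta^{-2d}$.

Now suppose one basis function is constant. Put $k=\lceil\log d\rceil$, $r=k/d$ and $E=\{\delta<r/2\}\subset(0,1)$. The function $g=(r-1_E)/\sqrt{r(1-r)}$ has mean zero and norm one. Since $\theta_t$ increases with $\delta$, we have $\int g\theta_t\ge0$ for all $t$. For $t\in[r^2,2r^2]$ and large $d$, the bounds above give $\int g\theta_t\ge\sqrt r/4$.

The functions $g_S=\prod_{i\in S}g(x_i)$ with $|S|=k$ are orthonormal, and
$$\int_\Omega ug_S\ge r^2(\sqrt r/4)^ke^{-Ck}.$$
A tensor-product basis function is orthogonal to all but at most one $g_S$. If $s\le\frac12\binom dk$, Bessel's inequality therefore bounds the squared error from below by
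$$\tfrac12\tbinom dk\, r^{k+4}\,16^{-k}e^{-2Ck}\ge d^{-C}.$$
For large $d$ we have $\frac12\binom dk\ge d^{(\log d)/2}$, which completes the proof. ∎

## 5. Conclusions and open problems

We have proved a practical existence theorem for high-dimensional Dirichlet problems. It gives uniform convergence of arbitrary algebraic order, for coefficients of arbitrary strength, from assumptions on the data alone. The boundary layer defeats every fixed tensor-product orthonormal basis, but it is removed by the single factor $\Theta_t$.

Several gaps with practice remain. The data are analytic, the domain is a cube, and the diffusion is isotropic. We have not optimized constants: $C_0$ is large, and $c_*$ can be extremely small, so case (b) and Theorem 3 are asymptotic statements in $d$. The relation between $p$ and $\eta$ is not sharp. We have not tested the architecture numerically.

Unlike the program of Brugiapaglia et al. (2024), the training problem in Theorem 2 is nonconvex, and we do not show that gradient descent solves it. Theorem 3 gives an efficient procedure only when the interactions have finite range and are known.

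Finally, we do not know whether, under (L), the exponent of $1/\epsilon$ can be made arbitrarily small when $\log(1/\epsilon)$ is comparable to $d$. In that regime the relevant times lie beyond the range of the cluster expansion.
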